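\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\MDS}{\mathrm{MDS}}
\newcommand{\hp}{\widehat{\psi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\dist}{dist}

\title{Consistency, uniform rates and asymptotic normality of generative model representations in the data kernel perspective space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data kernel perspective space represents generative models as points of $\R^d$ by applying raw stress multidimensional scaling to their responses. Acharyya, Trosset, Priebe and Helm gave conditions for consistency along a subsequence when a growing number of models is drawn from a compact manifold. We prove consistency along the whole sequence, on any complete separable metric space with square-integrable distances, even if a vanishing fraction of the models is arbitrarily corrupted. We also determine exactly when the convergence holds in $L^p$. For bounded populations in a Hilbert space that satisfy an integrability condition, we characterize when the estimates are stable uniformly over the models. In that case the largest error among $n$ models is at most of order $n^{-1/2}$ plus the error in the dissimilarities, and a functional central limit theorem holds. The population need not embed isometrically in $\R^d$.
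\end{abstract}

\section{Introduction}

A collection of black-box generative models can be compared by sending the same queries to each model, mapping the responses to vectors, and scaling the resulting dissimilarities into $\R^d$ \cite{helm}. The points obtained are called \emph{perspectives}, and they form the \emph{data kernel perspective space} (DKPS). Acharyya, Trosset, Priebe and Helm \cite{atph} studied the perspectives that minimize Kruskal's raw stress \cite{kruskal}. Their most general result \cite[Theorem 5]{atph} lets the numbers of models, queries and replicates grow. It asserts $L^p$ convergence of the interpoint distances along a subsequence, provided that the models correspond to points of a compact manifold in some $\R^q$. They name Hilbert space valued populations, uniform convergence and asymptotic normality as open directions. This paper addresses all three.

The theorem of \cite{atph} is deduced from work of Trosset and Priebe \cite{tp}, who assume uniformly bounded dissimilarities, and who obtain uniform convergence only after adding Lipschitz constraints to the criterion. The preprint \cite{tp} extracts its subsequence from Tychonoff's theorem, which gives compactness but not sequential compactness, so we do not rely on it. Closest to our treatment of the population problem are Murray and Pickarski \cite{mp}. They relax maps to probability measures and use localized perturbations to show that relaxed minimizers are maps, for a class of costs on Euclidean spaces. Clark, Needham and Weighill \cite{cnw} prove such a result for finite metric spaces. Our Lemma \ref{lem:exist} adapts the method of \cite{mp}.

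More is known for classical scaling, which is a spectral method. There are consistency results on metric measure spaces \cite{kst,lm}, central limit theorems \cite{ltcp} and minimax rates \cite{va}. Acharyya, Agterberg, Park and Priebe \cite{aapp} prove a spectral norm concentration bound for the classical scaling version of the DKPS, assuming that the population has rank exactly $d$. For stress criteria, there are perturbation bounds around exactly embeddable configurations \cite{av} and convergence results when all dissimilarities are equal \cite{dk}. We know of no earlier uniform rate or central limit theorem for raw stress embeddings of a growing sample from a metric space that does not embed in $\R^d$.

Sections \ref{sec:prelim} and \ref{sec:setting} give the definitions and the setting. Section \ref{sec:main} states the results, Section \ref{sec:ex} gives two examples that delimit them, and Section \ref{sec:disc} discusses what remains open. The proofs are in Appendix \ref{app}.

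\medskip\noindent\textbf{Contribution.} Theorem \ref{th:cons} and Corollary \ref{cor:source} strengthen \cite[Theorem 5]{atph}. They remove the subsequence, the manifold and the finite dimension, weaken the variance condition by a factor equal to the number of queries, and give a necessary and sufficient condition for $L^p$ convergence. They rest on a finite-sample bound on the influence of outlying models (Theorem \ref{th:del}). Theorem \ref{th:unif} shows, under an integrability condition, that uniform stability is equivalent to nondegeneracy of the population minimizer, and that it entails a uniform Gaussian expansion. Theorem \ref{th:slab} verifies these conditions for populations with $d$ dominant directions and arbitrarily many small ones.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal O(d)$ for the orthogonal group. The norm of $L^2(P)$ or $L^2(P\otimes P)$ is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the supremum norm. For $a\in\R^d\setminus\{0\}$ let $u(a)=a/|a|$, with derivative $J(a)=(I-u(a)u(a)^T)/|a|$, and set $u(0)=0$, $J(0)=0$. For a map $h$ into $\R^d$ let $d_h(x,y)=|h(x)-h(y)|$. The letter $\Omega$ always denotes a skew-symmetric $d\times d$ matrix. Positive constants $c,C$ may change from line to line. Outer probability is understood where measurability is in question.

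\subsection{Multidimensional scaling by raw stress}

\textbf{Finite sample size.} A \emph{dissimilarity matrix} $D\in\R^{n\times n}$ is symmetric and nonnegative with zero diagonal. It is \emph{metric} if it satisfies the triangle inequality. For $G\subset[n]$ and $z_1,\dots,z_n\in\R^d$, put
\[
\sigma_G(z;D)=\frac1{|G|^2}\sum_{i,k\in G}\big(|z_i-z_k|-D_{ik}\big)^2,\qquad \sigma_n=\sigma_{[n]}.
\]
Let $\MDS(D)$ be the set of global minimizers of $\sigma_n(\cdot\,;D)$ with $\sum_i z_i=0$.

\medskip\noindent\textbf{Infinite sample size.} Throughout, $(\M,\Delta)$ is a complete separable metric space and $P$ is a Borel probability measure with support $\M$ and $\iint\Delta^2\,dP\,dP<\infty$. For Borel $h:\M\to\R^d$ define
\[
\sigma(h)=\|d_h-\Delta\|_2^2,\qquad \sigma^*=\inf_h\sigma(h),\qquad
\Phi_h(x,z)=\int\big(|z-h(y)|-\Delta(x,y)\big)^2P(dy).
\]
Thus $\Phi_h(x,z)$ is the cost of placing the single object $x$ at $z$. Let $\MDS(P)$ be the set of minimizers $h$ of $\sigma$ such that $\int h\,dP=0$ and $h(x)$ minimizes $\Phi_h(x,\cdot)$ for every $x$.

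\begin{lemma}\label{lem:exist}
The set $\MDS(P)$ is nonempty and compact in $L^2(P)$. Each of its elements is continuous at $P$-almost every point. Every minimizer of $\sigma$ agrees almost everywhere with a translate of an element of $\MDS(P)$.
\end{lemma}

We fix a countable $L^2$-dense subset $\mathcal D$ of $\MDS(P)$. Comparing estimates with $\mathcal D$ prevents the target from being adjusted on a null set to fit the sample.

\section{Description of the setting}\label{sec:setting}

As in \cite{atph}, each of the models $f_1,\dots,f_n$ answers each of the queries $q_1,\dots,q_m$ independently $r$ times, and a function $g$ maps the responses to $\R^s$. Let $\bar X_i\in\R^{m\times s}$ have as its $j$-th row the average of the $r$ embedded responses of $f_i$ to $q_j$. Given the models and queries, let $\mu_i$ be the mean of $\bar X_i$, and let $\gamma_{ij}$ be the trace of the covariance matrix of one embedded response. The sample dissimilarities are
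\begin{equation}\label{eq:D}
D_{ik}=a_m^{-1}\|\bar X_i-\bar X_k\|_F ,
\end{equation}
where $a_m=m$ in \cite{atph} and $a_m=\sqrt m$ in \cite{aapp}. This matrix is metric. The estimated perspectives are any $\hp\in\MDS(D)$.

Model $f_i$ has a latent position $\phi_i\in\M$, and $\phi_1,\phi_2,\dots$ are i.i.d.\ with law $P$. We write $\Delta_{ik}=\Delta(\phi_i,\phi_k)$, and $P_n$ for the empirical measure of $\phi_1,\dots,\phi_n$. Limits are taken as $n\to\infty$, with $m$ and $r$ depending on $n$. Theorems \ref{th:del}--\ref{th:unif} do not use the form \eqref{eq:D}; we return to it in Section \ref{sec:queries}.

\section{Convergence of estimated model embeddings}\label{sec:main}

\subsection{Fixed set of models}

Although raw stress is a least squares criterion, the triangle inequality limits how much a small group of models can disturb the embedding of the others.

\begin{theorem}\label{th:del}
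Let $D$ be metric and $\hp\in\MDS(D)$. Let $G\subset[n]$ satisfy $\beta:=(n-|G|)/|G|\le1/36$. Then
\[
\sigma_G(\hp;D)\le\min_z\sigma_G(z;D)+\frac{92\,\beta}{|G|^2}\sum_{i,k\in G}D_{ik}^2 .
\]
\end{theorem}

The bound does not depend on how far away the models outside $G$ are.

\subsection{Growing set of models: consistency}

\begin{assumption}\label{as:1}
The matrices $D$ are metric, and $n^{-2}\sum_{i,k}\min(1,|D_{ik}-\Delta_{ik}|)\to^P0$.
\end{assumption}

\begin{theorem}\label{th:cons}
Suppose that Assumption \ref{as:1} holds, and let $\hp\in\MDS(D)$.
\begin{enumerate}
\item[(i)] We have
\[
\inf_{h\in\mathcal D,\ a\in\R^d}\ \frac1n\sum_{i=1}^n\min\big(1,|\hp_i-a-h(\phi_i)|\big)\to^P0 .
\]
\item[(ii)] Let $p\ge1$ and $\iint\Delta^p\,dP\,dP<\infty$. Then
\begin{equation}\label{eq:Lp}
\inf_{h\in\mathcal D}\ \frac1{n^2}\sum_{i,k}\Big||\hp_i-\hp_k|-d_h(\phi_i,\phi_k)\Big|^p\to^P0
\end{equation}
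if and only if $n^{-2}\sum_{i,k}|D_{ik}-\Delta_{ik}|^p\to^P0$.
\end{enumerate}
The theorem remains true when almost sure convergence replaces convergence in probability throughout, including in Assumption \ref{as:1}.
\end{theorem}

In particular, \eqref{eq:Lp} holds for every $p$ when $D$ and $\Delta$ are uniformly bounded. If the minimizer of $\sigma$ is unique up to rigid motions, the infimum in \eqref{eq:Lp} can be dropped.

\subsection{Growing set of models: uniform rate and asymptotic normality}

We now ask that every model be estimated well. The error in the dissimilarities is measured by
\[
\eta(D)=\max_{i}\frac1n\sum_{k=1}^n|D_{ik}-\Delta_{ik}| .
\]

\begin{assumption}\label{as:2}
The space $\M$ is a bounded subset of a Hilbert space, with the induced metric. The map $h\in\MDS(P)$ has a nonsingular covariance matrix, and
\[
\omega(\rho):=\sup_{x\in\M}\int_{\{y:\,d_h(x,y)\le\rho\}}\frac{\Delta(x,y)}{d_h(x,y)}\,P(dy)\to0\quad\text{as }\rho\to0,
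\]
where $0/0=0$ and $t/0=\infty$ for $t>0$.
\end{assumption}

Let $\cB$ be the Banach space of bounded Borel maps $\M\to\R^d$ with the norm $\|\cdot\|_\infty$. Under Assumption \ref{as:2} the Hessian of the stress is represented by the bounded operator on $\cB$
\[
\cH v(x)=v(x)-\int K(x,y)\big(v(x)-v(y)\big)P(dy),\qquad K(x,y)=\Delta(x,y)\,J\big(h(x)-h(y)\big).
\]
We call $h$ \emph{nondegenerate} if the following hold.
\begin{enumerate}
\item[(N1)] Every element of $\MDS(P)$ equals $Wh$ almost everywhere for some $W\in\mathcal O(d)$.
\item[(N2)] For some $\kappa>0$, $\Phi_h(x,z)\ge\Phi_h(x,h(x))+\kappa|z-h(x)|^2$ for all $x\in\M$ and $z\in\R^d$.
\item[(N3)] Every $v\in\cB$ with $\cH v=0$ equals some $\Omega h$ almost everywhere.
\end{enumerate}
Let $\cQ$ be the $L^2(P)$ projection onto the space $\{\Omega h\}$ of infinitesimal rotations, and set
\[
\cL=\cH+\cQ,\qquad \zeta(x,y)=\Delta(x,y)\,u\big(h(x)-h(y)\big)-h(x),\qquad \xi_n=\frac1n\sum_{k=1}^n\zeta(\cdot,\phi_k).
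\]

\begin{theorem}\label{th:unif}
Under Assumption \ref{as:2} the following are equivalent. In (b) and (c), $C$ is a constant, $\epsilon_n$ depends only on $\phi_1,\dots,\phi_n$, and the bound holds simultaneously for all dissimilarity matrices $D$ and all $\hp\in\MDS(D)$.
\begin{enumerate}
\item[(a)] The map $h$ is nondegenerate.
\item[(b)] For some $C$ and some $\epsilon_n\to^P0$,
\[
\min_{W\in\mathcal O(d)}\max_i|W\hp_i-h(\phi_i)|\le C\eta(D)+\epsilon_n .
\]
\item[(c)] The operator $\cL$ is invertible on $\cB$, and $Z_n=\sqrt n\,\cL^{-1}\xi_n$ converges weakly in $\cB$ to a tight centered Gaussian process $Z$. For some $C$ and some $\epsilon_n=o_P(n^{-1/2})$,
\[
\max_i\big|W\hp_i-h(\phi_i)-n^{-1/2}Z_n(\phi_i)\big|\le C\eta(D)+\epsilon_n ,
\]
where $W\in\mathcal O(d)$ minimizes $\sum_i|W\hp_i-h(\phi_i)|^2$.
\end{enumerate}
When these hold, $\E\inf_{a,\Omega}\|Z-a-\Omega h\|_2^2\ge\sigma^*$.
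\end{theorem}

The largest error is therefore at most $C\eta(D)+O_P(n^{-1/2})$, with no logarithmic factor, whatever the dimension of $\M$. By the last assertion, the term of order $n^{-1/2}$ cannot be absorbed into a rigid motion unless $\sigma^*=0$.

The hypotheses refer to the unknown minimizer. The next result derives all of them from a condition on $P$ that is suggested by a scree plot with an elbow at $d$.

\begin{theorem}\label{th:slab}
For $d\ge2$ and $\Lambda>0$ there is $\varepsilon_0(d,\Lambda)>0$ with the following property. Suppose that, up to an isometry, $P$ is the law of $(U,V)$ in the orthogonal sum of $\R^d$ and a separable Hilbert space, where $|U|\le\Lambda$, the conditional law of $U$ given $V$ has a density bounded by $\Lambda$, and $\|V\|\le\varepsilon_0$. Then every $h\in\MDS(P)$ satisfies Assumption \ref{as:2} and is nondegenerate.
\end{theorem}

The component $V$ may have infinite rank, and it does not shrink as $n$ grows.

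\subsection{Growing set of models and growing set of queries}\label{sec:queries}

We now take $D$ from \eqref{eq:D}. We assume that the pairs $(f_i,\phi_i)$ are i.i.d.\ and independent of the queries, so that hypotheses on a single pair of models, as in \cite{atph}, describe a typical pair.

\begin{corollary}\label{cor:source}
If $a_m^{-1}\|\mu_1-\mu_2\|_F\to^P\Delta_{12}$ and $(ra_m^2)^{-1}\sum_{j}\gamma_{1j}\to^P0$, then Assumption \ref{as:1} and the conclusions of Theorem \ref{th:cons} hold.
\end{corollary}

For $a_m=m$ the variance condition is $m^{-1}\sum_j\gamma_{1j}=o_P(mr)$, where \cite{atph} require $o(r)$. In particular, $r$ need not grow. The loss in \cite[Theorem 5]{atph} is written as an integral over the pair $(\phi_1,\phi_2)$. With bounded dissimilarities as in \cite{tp}, a population minimizer that is unique up to rigid motions, and an exchangeable choice of $\hp$, taking expectations in \eqref{eq:Lp} gives that form of the conclusion along the whole sequence.

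When $g$ is bounded, the scale $a_m=m$ sends all dissimilarities to zero, and $a_m=\sqrt m$ is the informative choice. If the queries are random, the latent positions then exist automatically. Suppose that $|g|\le1$, that the queries are i.i.d.\ from a law $\mathcal G$ on a standard Borel space, and that all responses are independent given the models and queries. Take $\phi_i\in L^2(\mathcal G;\R^s)$ to be the mean response function $q\mapsto\E[g(f_i(q))\mid f_i]$.

For $r\ge2$ we may also split the replicates into two groups, with averages $\bar X_i'$ and $\bar X_i''$, and remove the bias by the usual cross-product device (see, e.g., \cite{cq}):
\[
\widetilde D_{ik}^2=\max\big\{0,\ m^{-1}\ip{\bar X_i'-\bar X_k'}{\bar X_i''-\bar X_k''}_F\big\}.
\]

\begin{corollary}\label{cor:random}
In this setting let $a_m=\sqrt m$.
\begin{enumerate}
\item[(i)] If $m,r\to\infty$ at any rates, then \eqref{eq:Lp} holds for every $p\ge1$ and every population of models.
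\item[(ii)] Let $P$ be as in Theorem \ref{th:slab}. Put $\theta_n=\sqrt{(\log n)/m}+1/r$ if $\hp\in\MDS(D)$, and $\theta_n=\sqrt{(\log n)/m}$ if $\hp\in\MDS(\widetilde D)$. If $\theta_n\to0$, then
\[
\max_i\big|W\hp_i-h(\phi_i)-n^{-1/2}Z_n(\phi_i)\big|=O_P(\theta_n)+o_P(n^{-1/2}).
\]
For any nondegenerate $h$ satisfying Assumption \ref{as:2}, the same holds with $O_P(\sqrt{\theta_n})$ in place of $O_P(\theta_n)$.
\end{enumerate}
\end{corollary}

For these populations, two replicates and $m\gg\log n$ queries suffice to estimate all $n$ perspectives uniformly.

\section{Examples}\label{sec:ex}

\subsection{Outlying models}

Let $P$ be supported on a compact manifold in $\R^q$. Let $e$ be a unit vector, and let $\tau_1,\tau_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of the $\phi_i$. Suppose that there is no response noise and that $D$ is the distance matrix of the points $\phi_i+n\,1\{\tau_i\le n^{-1/2}\}\,e$. For each fixed pair, $D_{ik}=\Delta_{ik}$ eventually, so the hypotheses stated in \cite{atph} hold. Assumption \ref{as:1} holds too, and with it Theorem \ref{th:cons}(i). However, $n^{-2}\sum_{i,k}|D_{ik}-\Delta_{ik}|\to^P\infty$, so \eqref{eq:Lp} fails for every $p$ by Theorem \ref{th:cons}(ii). Convergence of each dissimilarity is therefore not enough for \eqref{eq:Lp}.

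\subsection{A population whose minimizers are all discontinuous}

This is a variant of a numerical example in \cite{mp}. Let $d=1$, and let $P$ put mass $1-\tau$ at the origin of $\R^2$ and spread mass $\tau$ uniformly on the unit circle. Let $h\in\MDS(P)$. For $x$ on the circle, Lemma \ref{lem:one} below gives $h(x)\ne h(0)$ and $h(x)=\operatorname{sign}(h(x)-h(0))+O(\tau)$. If $h$ were continuous, the sign would be constant. The mean squared chord length is $2$, so we would have $\sigma(h)\ge\tau^2(2-O(\tau))$. But the map that sends the origin to $0$ and two complementary semicircles to $\pm1$ has stress
\[
\tau^2\Big(2+\frac1\pi\int_0^\pi\frac t\pi\big(4-8\sin(t/2)\big)\,dt\Big)=\tau^2\Big(4-\frac{32}{\pi^2}\Big)<\tau^2 .
\]
So for small $\tau$ every element of $\MDS(P)$ is discontinuous. Our proofs that (b) implies (N2), and that (N2) implies continuity, do not use $\omega$. Statement (b) of Theorem \ref{th:unif} is therefore false for this compactly supported $P$, although Theorem \ref{th:cons} applies.

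\section{Discussion}\label{sec:disc}

Raw stress perspectives are consistent for most models as soon as most dissimilarities are accurate. A guarantee for every model depends on the population, and Theorem \ref{th:unif} identifies the relevant property under Assumption \ref{as:2}.

Several questions remain. We give no rate when the population minimizer is discontinuous, and we do not know whether the condition on $\omega$ can be removed. The constants in Theorems \ref{th:unif} and \ref{th:slab} are not explicit. Our Gaussian limit describes the sampling of the models and dominates when $\eta(D)=o_P(n^{-1/2})$. It does not cover entrywise noise of constant size, for which a raw stress central limit theorem is conjectured in \cite{ltcp}. Finally, as in \cite{atph,tp}, the results concern global minimizers.

\appendix
\section{Proofs of lemmas and theorems}\label{app}

\subsection{Preliminaries}

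Let $B(a,b)=|a+b|-|a|-\ip{u(a)}b$, which is nonnegative by convexity. For $a\ne0$, elementary estimates give $2B(a,\tau b)/\tau^2\to b^TJ(a)b$ as $\tau\to0$, and
\begin{gather}
2B(a,b)\le\frac{|b|^2}{|a|},\qquad 2B(a,b)\le\frac{b^TJ(a)b}{1-|b|/|a|}\quad\text{if }|b|<|a|,\label{eq:B}\\
|u(a+b)-u(a)|\le2\min\Big(1,\frac{|b|}{|a|}\Big),\qquad |u(a+b)-u(a)-J(a)b|\le C\frac{|b|^2}{|a|^2}.\label{eq:u}
\end{gather}
In the next lemma, the identity $z_*=T(z_*)$ is the fixed point equation of the Guttman transform. Part (ii) quantifies de Leeuw's observation \cite{dl} that dissimilar objects do not coincide at a minimum.

\begin{lemma}\label{lem:one}
Let $(Y,\delta)$ be a square-integrable random element of $\R^d\times[0,\infty)$ with $\E Y=0$. Let $z_*$ minimize $\Phi(z)=\E(|z-Y|-\delta)^2$, and put $T(z)=\E[\delta\,u(z-Y)]$. Then
\begin{enumerate}
\item[(i)] $z_*=T(z_*)$, so that $|z_*|\le\E\delta$, and $|z-T(z)|\le|z-z_*|$ for all $z$;
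\item[(ii)] $2\,\E[\delta\,(t-|z_*-Y|)_+]\le t^2$ for all $t>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square gives
\begin{equation}\label{eq:one}
\Phi(z+b)-\Phi(z)=|b|^2+2\ip{z-T(z)}b-2\,\E[\delta B(z-Y,b)].
\end{equation}
The choice $b=T(z)-z$ yields $|z-T(z)|^2\le\Phi(z)-\Phi(z_*)$. Hence $z_*=T(z_*)$, and \eqref{eq:one} at $z_*$ gives $\Phi(z)-\Phi(z_*)\le|z-z_*|^2$. This proves (i). For (ii), add \eqref{eq:one} at $z_*$ for $b$ and $-b$ with $|b|=t$, and use $|a+b|+|a-b|\ge2\max(|a|,|b|)$.
\end{proof}

For $h\in\MDS(P)$ the lemma applies to $z_*=h(x)$, with $(Y,\delta)=(h(y),\Delta(x,y))$ and $y\sim P$. For $\hp\in\MDS(D)$ it applies to $z_*=\hp_i$, with $(Y,\delta)=(\hp_k,D_{ik})$ and $k$ uniform on $[n]$. Indeed, $\hp_i$ minimizes the sum of the terms with $k\neq i$, and also the term $|z-\hp_i|^2$ with $k=i$.

A \emph{plan} is a probability measure $\pi$ on $\M\times\R^d$ with $\int|z|^2d\pi<\infty$ and $\int z\,d\pi=0$. Put $\ell((x,z),(x',z'))=(|z-z'|-\Delta(x,x'))^2$ and $\sigma(\pi)=\iint\ell\,d\pi\,d\pi$. Let $\pi_h$ be the law of $(x,h(x))$ under $P$.

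\begin{lemma}\label{lem:plan}
Let $\pi_k$ be plans whose first marginals $P^{(k)}$ converge weakly to $P$, with $\iint\Delta^2dP^{(k)}dP^{(k)}$ and $\sigma(\pi_k)$ bounded. Then $(\pi_k)$ is tight, and every limit point $\pi$ is a plan with first marginal $P$ and $\sigma(\pi)\le\limsup\sigma(\pi_k)$. Every plan with first marginal $P$ and $\sigma(\pi)\le\sigma^*$ equals $\pi_h$ for some $h\in\MDS(P)$.
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{lem:exist} and \ref{lem:plan}]
The moments $\int|z|^2d\pi_k=\frac12\iint|z-z'|^2d\pi_k\,d\pi_k$ are bounded. This gives tightness and shows that limit points are centered. Since $\ell$ is continuous and nonnegative, $\sigma$ is weakly lower semicontinuous. The first assertion of Lemma \ref{lem:plan} follows. In particular, $\sigma$ attains its minimum over plans with first marginal $P$, and this minimum is at most $\sigma^*$.

Let $\pi$ be any such minimizer. Put $\Phi_\pi(x,z)=\int\ell((x,z),\cdot)\,d\pi$ and $S(x)=\arg\min\Phi_\pi(x,\cdot)$. The function $\Phi_\pi^{1/2}$ is $1$-Lipschitz in each argument and tends to infinity with $|z|$. Hence $S$ has nonempty compact values and a closed graph, and is locally bounded. Its lexicographically smallest and largest elements are Borel selections.

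We claim that $\pi=\pi_h$ for every Borel selection $h$ of $S$. Otherwise the law of $(x,z,h(x))$ under $\pi$ has a support point $(x_0,z_0,z_1)$ with $z_0\ne z_1$. Let $\pi'$ be the restriction of $\pi$ to the event that $(x,z,h(x))$ lies within $\epsilon$ of this point, and let $\alpha>0$ be its mass. Let $\pi''$ be the image of $\pi'$ under $(x,z)\mapsto(x,h(x))$, and put $\nu=\pi''-\pi'$. Then $\pi+\nu$ is a probability measure with first marginal $P$, and
\[
\sigma(\pi+\nu)-\sigma(\pi)=2\int\Phi_\pi\,d\nu+\iint\ell\,d\nu\,d\nu .
\]
The first term is at most $0$ because $h(x)\in S(x)$. By continuity of $\ell$, the second is $\alpha^2(-2|z_0-z_1|^2+o(1))$ as $\epsilon\to0$. After recentering, $\pi+\nu$ contradicts the minimality of $\pi$. This proves the claim.

Thus the minimum over plans is $\sigma^*$, and every Borel selection belongs to $\MDS(P)$. This completes Lemma \ref{lem:plan}, and gives existence and the last assertion of Lemma \ref{lem:exist}. The two lexicographic selections agree almost everywhere, so $S(x)$ is a singleton for almost every $x$. At such a point every selection is continuous. Applied to $\pi=\pi_h$, this shows that each $h\in\MDS(P)$ is almost everywhere continuous.

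Finally, let $h_k\in\MDS(P)$. Along a subsequence $\pi_{h_k}\to\pi_h$ weakly, with $h\in\MDS(P)$. Testing against the almost everywhere continuous function $\min(1,|z-h(x)|)$ gives $h_k\to h$ in measure. By Lemma \ref{lem:one},
\begin{equation}\label{eq:env}
|h_k(x)|\le\bar\Delta(x):=\int\Delta(x,y)P(dy).
\end{equation}
Since $\bar\Delta\in L^2(P)$, the convergence holds in $L^2(P)$.
\end{proof}

\subsection{Fixed set of models}

\begin{proof}[Proof of Theorem \ref{th:del}]
Write $\av$ for the average over $i\in G$, and $L^2=|G|^{-2}\sum_{i,k\in G}D_{ik}^2$. Translate $\hp$ to a configuration $\psi$ with $\av\psi_i=0$, and put $\rho^2=\av|\psi_i|^2$. Let $(y_i)_{i\in G}$ be a centered minimizer of $\sigma_G(\cdot\,;D)$. Lemma \ref{lem:one}(i) gives $\av|y_i|^2\le L^2$. Put $X=\sigma_G(\psi;D)-\sigma_G(y;D)$. Since $\sigma_G(y;D)\le\sigma_G(0;D)=L^2$,
\begin{equation}\label{eq:rho}
\rho^2\le\sigma_G(\psi;D)+L^2\le X+2L^2 .
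\end{equation}
Replacing $\psi_i$ by $y_i$ for $i\in G$ cannot lower $\sigma_n$. Hence $X\le2|G|^{-1}\sum_{l\notin G}T_l$, where
\begin{align*}
T_l&=\av\big[(|y_i-\psi_l|-D_{il})^2-(|\psi_i-\psi_l|-D_{il})^2\big]\\
&=\av|y_i|^2-\rho^2+2\av\big[D_{il}\,(|\psi_i-\psi_l|-|y_i-\psi_l|)\big].
\end{align*}

Fix $l\notin G$. Put $\delta=\av D_{il}$ and $\alpha^2=\av|\psi_i-\psi_l|^2=\rho^2+|\psi_l|^2$. The triangle inequality $|D_{il}-D_{kl}|\le D_{ik}$ gives $\av(D_{il}-\delta)^2\le L^2$. Apply Lemma \ref{lem:one}(ii) to the point $l$, keep only the terms in $G$, and use $2|G|\ge n$ and the Cauchy--Schwarz inequality. For all $t>0$ we get
\[
t^2\ge\av\big[D_{il}(t-|\psi_i-\psi_l|)\big]\ge t\delta-\alpha(\delta+L).
\]
Taking $t=2\alpha$, or $t\to0$ if $\alpha=0$, gives $\delta\le L+4\alpha$.

By Jensen's inequality, $\av(|\psi_i-\psi_l|-|y_i-\psi_l|)\le\alpha-|\psi_l|$. Also $0\le\alpha-|\psi_l|\le\rho$ and $\alpha(\alpha-|\psi_l|)\le\rho^2$. Writing $D_{il}=\delta+(D_{il}-\delta)$, we obtain
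\[
T_l\le L^2-\rho^2+2(L\rho+4\rho^2)+2L(\rho+L)\le5L^2+9\rho^2 .
\]
With \eqref{eq:rho} this gives $X\le2\beta(23L^2+9X)$. Since $18\beta\le1/2$, we conclude that $X\le92\beta L^2$.
\end{proof}

\subsection{Growing set of models: consistency}

\begin{proof}[Proof of Theorem \ref{th:cons}]
The argument below is deterministic and applies along any subsequence. By the subsequence criterion for convergence in probability, it therefore suffices to treat almost sure convergence.

Arrays are regarded as functions on $[n]$ or $[n]^2$ with the uniform measure, and UI means uniformly integrable as $n$ varies. Fix $h_0\in\MDS(P)$, and write $h_0(\phi)$ for the configuration $(h_0(\phi_i))_{i\le n}$. By Varadarajan's theorem and the strong laws for means and $U$-statistics, the following hold almost surely: $P_n\to P$ weakly, $\sigma_n(h_0(\phi);\Delta)\to\sigma^*$, and the arrays $\bar\Delta(\phi_i)^2$ are UI. In part (ii) the arrays $\bar\Delta(\phi_i)^p$ are UI as well. We work on this event. Note that $\Delta(x,y)\le\bar\Delta(x)+\bar\Delta(y)$.

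(i) Let $G$ be the set of $i$ such that $|D_{il}-\Delta_{il}|>1$ for at most $n/4$ indices $l$. By Assumption \ref{as:1}, $|G|/n\to1$. For $i,k\in G$, at least $n/2$ indices $l$ satisfy $D_{ik}\le D_{il}+D_{kl}\le\Delta_{il}+\Delta_{kl}+2$. Averaging over them gives
\begin{equation}\label{eq:good}
D_{ik}\le2\bar\Delta(\phi_i)+2\bar\Delta(\phi_k)+4P_n\bar\Delta+2\qquad(i,k\in G).
\end{equation}
So $(D_{ik}-\Delta_{ik})^2$ is UI on $G\times G$, and its average there tends to $0$. By Theorem \ref{th:del}, $\sigma_G(\hp;D)\le\sigma_G(h_0(\phi);D)+o(1)$. Minkowski's inequality now gives $\limsup\sigma_G(\hp;\Delta)\le\sigma^*$.

Let $a_n$ be the mean of $\hp_i$ over $G$, and let $\pi_n$ be the empirical measure of $(\phi_i,\hp_i-a_n)$, $i\in G$. By Lemma \ref{lem:plan}, every subsequence has a further subsequence along which $\pi_n\to\pi_h$ weakly for some $h\in\MDS(P)$. Each $h'\in\mathcal D$ is almost everywhere continuous, so along that subsequence
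\[
\int\min(1,|z-h'(x)|)\,d\pi_n\to\int\min(1,|h-h'|)\,dP .
\]
The limit can be made arbitrarily small by the choice of $h'$. Since $|G|/n\to1$, (i) follows.

(ii) Put $\widehat D_{ik}=|\hp_i-\hp_k|$. By (i) there are $h_n\in\mathcal D$ such that the arrays $\widehat D-d_{h_n}$ tend to $0$ in measure, and so do the arrays $D-\Delta$. By \eqref{eq:env}, $\Delta$ and all the $d_h$, $h\in\mathcal D$, are dominated by $\bar\Delta(x)+\bar\Delta(y)$, whose $p$-th power is UI. Hence \eqref{eq:Lp} holds if and only if $\widehat D^p$ is UI, and $D-\Delta\to0$ in $L^p$ if and only if $D^p$ is UI. We show that these two UI properties are equivalent. By Jensen's inequality, each of them passes to row averages.

If $D^p$ is UI, then so is $\widehat D^p$, because $|\hp_i|\le n^{-1}\sum_kD_{ik}$.

Conversely, by \eqref{eq:good} there are, for large $n$, sets $G'\subset G$ with $|G'|\ge n/2$ whose $D$-diameter is at most some $L$ independent of $n$. Put $\delta_l=\min_{i\in G'}D_{il}$ and $\alpha_l=|G'|^{-1}\sum_{i\in G'}\widehat D_{il}$. Lemma \ref{lem:one}(ii) gives $\delta_l(t-\alpha_l)\le t^2$ for all $t>0$. Therefore $\delta_l\le4\alpha_l\le8n^{-1}\sum_i\widehat D_{il}$. Since $D_{kl}\le\delta_k+L+\delta_l$, the array $D^p$ is UI whenever $\widehat D^p$ is.
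\end{proof}

\subsection{Growing set of models: uniform rate and asymptotic normality}

\paragraph{Three rigidity inequalities.} Let $Y:\M\to\R^d$ be centered, with $|Y|\le L$ and covariance matrix $\Sigma\succeq\lambda I$, $\lambda>0$. With constants depending only on $d,L,\lambda$,
\begin{align}
\big\||z-Y|-|z'-Y|\big\|_2&\ge c|z-z'| &&(z\in\R^d,\ |z'|\le L),\label{eq:tri}\\
\min_{W\in\mathcal O(d)}\|WY'-Y\|_2&\le C\|d_{Y'}-d_Y\|_2 &&(Y'\text{ centered},\ |Y'|\le L),\label{eq:proc}\\
\iint\ip{Y(x)-Y(y)}{v(x)-v(y)}^2dP\,dP&\ge2\lambda\|v\|_2^2+2\operatorname{tr}(M^2) &&(v\in\cB\text{ centered}),\label{eq:korn}
\end{align}
where $M=\int vY^TdP$.

For \eqref{eq:tri} with $|z|>7L$, the function inside the norm is at least $|z-z'|/2$. For $|z|\le7L$, multiply it by $|z-Y|+|z'-Y|\le10L$. The product is a constant minus $2\ip{z-z'}Y$, and so has standard deviation at least $2\sqrt\lambda|z-z'|$.

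For \eqref{eq:proc}, double centering $d_{Y'}^2-d_Y^2$ shows that the Gram kernels of $Y'$ and $Y$ differ by at most $C\|d_{Y'}-d_Y\|_2$ in $L^2$. Now work in an orthonormal basis of the span of their coordinate functions and apply \cite[Lemma 5.4]{tu}. It states that for $X,X'\in\R^{N\times d}$ with $X^TX\succeq\lambda I$,
\[
\min_{W\in\mathcal O(d)}\|X'W-X\|_F^2\le\frac{\|X'X'^T-XX^T\|_F^2}{2(\sqrt2-1)\lambda}.
\]

For \eqref{eq:korn}, the doubly centered part of the inner product is $-\ip{Y(x)}{v(y)}-\ip{Y(y)}{v(x)}$. Its squared norm is $2\int v^T\Sigma v\,dP+2\operatorname{tr}(M^2)$.

\paragraph{The Hessian.} Suppose that Assumption \ref{as:2} holds. Lemma \ref{lem:one} gives
\begin{equation}\label{eq:fix}
h(x)=\int\Delta(x,y)\,u(h(x)-h(y))\,P(dy).
\end{equation}
Hence $\E\,\xi_n(x)=0$. Also $\cH(\Omega h)=0$, because $J(a)\Omega a=\Omega u(a)$. The operator $\cH$ is symmetric for the $L^2(P)$ inner product, and $\int\cH v\,dP=\int v\,dP$. For centered $v\in\cB$, \eqref{eq:fix} gives
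\begin{equation}\label{eq:exp}
\sigma(h+v)-\sigma(h)=\iint\Big[|v(x)-v(y)|^2-2\Delta(x,y)B\big(h(x)-h(y),v(x)-v(y)\big)\Big]dP\,dP .
\end{equation}
By \eqref{eq:B} and dominated convergence,
\begin{equation}\label{eq:hess}
\tau^{-2}\big(\sigma(h+\tau v)-\sigma(h)\big)\to2\ip v{\cH v}_{L^2}\qquad(\tau\to0).
\end{equation}
Note that $\cQ v=0$ if and only if $\int vh^TdP$ is symmetric.

\paragraph{Two facts on empirical processes.}
\begin{enumerate}
\item[(E1)] For each bounded Borel $f_0$, $\sup_f|(P_n-P)(ff_0)|\to0$ almost surely, where $f$ ranges over the $1$-Lipschitz functions bounded by $1$.
\item[(E2)] Fix $\rho>0$. The coordinates of $\Delta(x,\cdot)\,u(h(x)-h(\cdot))$ and the functions
\[
\Gamma_{x,t}(y)=\Delta(x,y)\min\big(1,t/d_h(x,y)\big)1\{d_h(x,y)\le\rho\},
\]
for $x\in\M$ and $t>0$, form a $P$-Donsker class.
\end{enumerate}
For (E1), tightness of $P$ and the Arzel\`a--Ascoli theorem show that the class has finite $L^1(P)$ bracketing numbers.

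For (E2), Schoenberg's theorem \cite{sch} gives a map $\iota$ into a separable Hilbert space with $\Delta(x,y)=\|\iota(x)-\iota(y)\|^2$. This map is bounded and continuous. Expanding the square and applying the central limit theorem in Hilbert space shows that $\{\Delta(x,\cdot)\}$ is Donsker. The other factors are uniformly bounded semialgebraic families on $\R^d$, indexed by a Euclidean parameter and composed with $h$. They are thus measurable VC-subgraph classes, and hence Donsker. Products of uniformly bounded Donsker classes are Donsker \cite[Example 2.10.8]{vw}.

\begin{proof}[Proof of Theorem \ref{th:unif}, (a)$\Rightarrow$(c)]
Let $L$ be the diameter of $\M$. Write $\eta=\eta(D)$, $v_i=W\hp_i-h(\phi_i)$ and $t=\max_i|v_i|$. By Lemma \ref{lem:one}, $|h|\le L$ and $|\hp_i|\le L+\eta$. By (E2), $\sqrt n\,\xi_n$ converges weakly in $\cB$ to a tight centered Gaussian process $\Xi$ with the covariance of $\zeta(\cdot,\phi_1)$. In particular $\nu_n:=n^{-1/2}+\|\xi_n\|_\infty=O_P(n^{-1/2})$.

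\emph{Step 1: $\cL$ is invertible.} Adding (N2) at $(x,h(x'))$ and at $(x',h(x))$ gives $2\kappa\, d_h(x,x')^2\le2\Delta(x,x')\,d_h(x,x')$. So $h$ is Lipschitz. Put $A(x)=I-\int K(x,y)P(dy)$. Letting $b\to0$ in \eqref{eq:one}, we see from (N2) and \eqref{eq:B} that $A(x)\succeq\kappa I$. The projection $\cQ$ has a bounded Lipschitz kernel $Q$ of finite rank, and
\[
\cL v(x)=A(x)v(x)+\int\big(K(x,y)+Q(x,y)\big)v(y)\,P(dy).
\]
Fix a Lipschitz function $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. The kernel $K_\rho=\chi(d_h/\rho)K$ is bounded and Lipschitz, and $\sup_x\int|K-K_\rho|(x,y)P(dy)\le\omega(\rho)$. As in (E1), the family $\{K_\rho(x,\cdot)\}$ is totally bounded in $L^1(P)$. So the integral operator with kernel $K_\rho$ is a norm limit of finite rank operators on $\cB$, and the same is true for $K$. Thus $\cL$ is a compact perturbation of an invertible operator, and by the Fredholm alternative it suffices to prove injectivity.

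Suppose that $\cL v=0$. Pairing with $\cQ v$ gives $\cQ v=0$, and then $\cH v=0$. By (N3), $v=0$ almost everywhere. Then $Av=\cL v=0$, so $v=0$ everywhere.

\emph{Step 2: for every $t_0>0$ there is $\eta_0>0$ such that, almost surely for large $n$, $\eta\le\eta_0$ implies $t\le t_0$.} Let $\varpi(\epsilon)$ be the supremum of $\min_W\int|Wz-h(x)|^2d\pi$ over plans $\pi$ with first marginal $P$, support in $\{|z|\le L+1\}$ and $\sigma(\pi)\le\sigma^*+\epsilon$. By Lemma \ref{lem:plan} and (N1), $\varpi(\epsilon)\to0$ as $\epsilon\to0$.

For $\eta\le\eta_0\le1$, the optimality of $\hp$ gives $\sigma_n(\hp;\Delta)\le\sigma_n(h(\phi);\Delta)+C\eta_0$. Applying Lemma \ref{lem:plan} to the empirical measures of $(\phi_i,\hp_i)$, we get almost surely
\[
\limsup_n\ \sup_{\eta\le\eta_0}\ \frac1n\sum_i|v_i|^2\le\varpi(C\eta_0).
\]
The point $W\hp_i$ minimizes $|z|^2-2n^{-1}\sum_kD_{ik}|z-W\hp_k|$. By (E1), on $\{|z|\le L+1\}$ this function differs from $\Phi_h(\phi_i,z)$ by a constant plus an error of at most $C(\eta+n^{-1}\sum_k|v_k|)+o(1)$, uniformly in $i$. So (N2) gives $\kappa t^2\le C(\eta_0+\varpi(C\eta_0)^{1/2})+o(1)$, which proves the claim.

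\emph{Step 3: linearization.} Fix $\rho\in(0,1]$. In this step and the next, constants do not depend on $\rho$, $n$ or $D$. Terms $o_P(1)$ may depend on $\rho$, but are uniform in $D$, $\hp$ and $i$. Put
\[
\cE=\eta+\big(\omega(\rho)+t/\rho^2+o_P(1)\big)(t+\nu_n).
\]
With $h_{ik}=h(\phi_i)-h(\phi_k)$, the fixed point equation for $W\hp$ reads
\[
v_i=\xi_n(\phi_i)+\frac1n\sum_k\Delta_{ik}\big[u(h_{ik}+v_i-v_k)-u(h_{ik})\big]+O(\eta).
\]
Split the sum with the weights $1-\chi(|h_{ik}|/\rho)$ and $\chi(|h_{ik}|/\rho)$.

The first part vanishes if $t=0$, and otherwise is at most $4P_n\Gamma_{\phi_i,t}$ in norm by \eqref{eq:u}. We have $P\Gamma_{x,t}\le t\omega(\rho)$ and $P\Gamma_{x,t}^2\le Lt\omega(\rho)$. By (E2) and asymptotic equicontinuity, $(P_n-P)\Gamma_{x,t}=o_P(n^{-1/2})$ uniformly over $x$ and $t\le n^{-1/4}$. For $t>n^{-1/4}$ it is $O_P(n^{-1/2})=o_P(1)\,t$. So the first part is $O(\cE)$.

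By \eqref{eq:u}, the second part is $n^{-1}\sum_kK_\rho(\phi_i,\phi_k)(v_i-v_k)+O(t^2/\rho^2)$. By (E1), $P_nK_\rho(x,\cdot)=I-A(x)+O(\omega(\rho))+o_P(1)$ uniformly in $x$.

Finally, the first order condition for $W$ is $\sum_k\ip{v_k}{\Omega h(\phi_k)}=0$ for all $\Omega$. It implies $\sum_kQ(x,\phi_k)v_k=0$. With $N=K_\rho+Q$ and $w_0(x)=n^{-1}\sum_kN(x,\phi_k)v_k$, we have shown that
\begin{equation}\label{eq:lin}
A(\phi_i)v_i+w_0(\phi_i)=\xi_n(\phi_i)+O(\cE).
\end{equation}

\emph{Step 4: passage to the population operator.} As in the Nystr\"om method for integral equations, define $w=A^{-1}(\xi_n-w_0)\in\cB$. By \eqref{eq:lin}, $w(\phi_i)=v_i+O(\cE)$. By (E1), $\sup_xP_n|N(x,\cdot)|\le C$ with probability tending to one, and then $\|w\|_\infty\le C(t+\nu_n)$. We also have
\[
\sup_x\big|(P_n-P)[N(x,\cdot)w]\big|=o_P(1)(t+\nu_n).
\]
For the part $A^{-1}w_0$ of $w$ this follows from (E1). Indeed, $A^{-1}$ is fixed, and the supremum and Lipschitz norms of $w_0$ are at most $t$ times a constant depending on $\rho$. For the part $A^{-1}\xi_n$ we use asymptotic tightness. For every $\epsilon>0$ there is a finite subset of $\cB$ such that, for large $n$, $\sqrt n\,\xi_n$ lies within $\epsilon$ of it with probability at least $1-\epsilon$. Fact (E1) applies to each element of that subset.

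Consequently, uniformly in $x$,
\begin{align*}
\cL w(x)&=A(x)w(x)+P_n[N(x,\cdot)w]+O(\cE)\\
&=\xi_n(x)+\frac1n\sum_kN(x,\phi_k)\big(w(\phi_k)-v_k\big)+O(\cE)=\xi_n(x)+O(\cE).
\end{align*}
By Step 1, with probability tending to one,
\begin{equation}\label{eq:R}
R:=\max_i|v_i-\cL^{-1}\xi_n(\phi_i)|\le C_0\,\cE .
\end{equation}

\emph{Step 5: conclusion.} Choose $\rho$ with $C_0\omega(\rho)\le1/6$, and apply Step 2 with $t_0=\rho^2/(6C_0)$. With probability tending to one, $\eta\le\eta_0$ implies $t\le R+C\nu_n\le C(\eta+\nu_n)+t/2$. Hence $t\le C(\eta+\nu_n)$. This bound also holds for $\eta>\eta_0$, because $t\le2L+\eta$.

If $\eta\ge\nu_n$, it follows that $R\le t+C\nu_n\le C\eta$. If $\eta<\nu_n$, then $t\le C\nu_n$, and \eqref{eq:R} gives $R\le C\eta+C(\omega(\rho)+o_P(1))\nu_n$ for every fixed $\rho$. Since $\omega(\rho)$ is arbitrarily small, $\epsilon_n=\sup_{D,\hp}(R-C\eta)_+$ is $o_P(n^{-1/2})$. By the continuous mapping theorem, $Z_n$ converges weakly to $Z=\cL^{-1}\Xi$.
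\end{proof}

The implication (c)$\Rightarrow$(b) is immediate.

\begin{proof}[Proof of Theorem \ref{th:unif}, (b)$\Rightarrow$(a)]
Work along a subsequence on which $\epsilon_n\to0$ almost surely. In this proof $C$ is the constant in (b). For all $D$ and $\hp$,
\begin{equation}\label{eq:stab}
\max_{i,k}\big||\hp_i-\hp_k|-d_h(\phi_i,\phi_k)\big|\le2C\eta(D)+2\epsilon_n .
\end{equation}
Apply this to the matrix $(\Delta_{ik})$ and a minimizer for it. Apply it again after exchanging the labels $1$ and $2$ in both, which gives a matrix with $\eta\le\Delta_{12}$. Letting $n\to\infty$, we find that $|d_h(\phi_1,\phi_3)-d_h(\phi_2,\phi_3)|\le2C\Delta_{12}$ almost surely. By \eqref{eq:tri}, $d_h\le C_1\Delta$ almost everywhere for some $C_1$. The perturbed matrices below are therefore nonnegative for $0<\lambda\le1/C_1$.

\emph{(N1).} Let $h'\in\cB$ and $E=d_{h'}-d_h$. Take $D_{ik}=\Delta_{ik}+\lambda E(\phi_i,\phi_k)$, so that $\eta(D)\le\lambda\|E\|_\infty$. Expanding $\sigma_n(\hp;D)\le\sigma_n(h'(\phi);D)$ gives
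\[
\sigma_n(h'(\phi);\Delta)-\sigma_n(\hp;\Delta)\ge\frac{2\lambda}{n^2}\sum_{i,k}E(\phi_i,\phi_k)\big(d_{h'}(\phi_i,\phi_k)-|\hp_i-\hp_k|\big).
\]
By \eqref{eq:stab} with $\eta=0$, $\min\sigma_n(\cdot\,;\Delta)\to\sigma^*$. Using \eqref{eq:stab} on the right and letting $n\to\infty$, we obtain
\begin{equation}\label{eq:growth}
\sigma(h')-\sigma^*\ge2\lambda\|E\|_2^2-4C\lambda^2\|E\|_\infty^2 .
\end{equation}
If $h'\in\MDS(P)$, letting $\lambda\to0$ gives $E=0$ almost everywhere, and \eqref{eq:proc} gives (N1).

\emph{(N3).} Let $\cH v=0$, so that $v$ is centered. Subtracting $\cQ v$, we may assume that $\cQ v=0$. Take $h'=h+\tau v$ in \eqref{eq:growth} and divide by $\tau^2$. Let $\tau\to0$, using \eqref{eq:hess}, and then let $\lambda\to0$. This gives $\ip{h(x)-h(y)}{v(x)-v(y)}=0$ almost everywhere. By \eqref{eq:korn}, in which $M$ is symmetric, $v=0$ almost everywhere.

\emph{(N2).} Fix $z\in\mathbb Q^d$. Put $x=\phi_1$, $b=z-h(x)$ and $e(y)=|z-h(y)|-d_h(x,y)$. Let $D$ equal $(\Delta_{ik})$ except that $D_{1k}=D_{k1}=\Delta_{1k}+\lambda e(\phi_k)$ for $k\ge2$. Then $\eta(D)\le\lambda|b|$, the configuration $\hp$ is bounded, and $\sigma_n(\hp;\Delta)\le\sigma^*+o(1)$. By Lemma \ref{lem:plan} and (N1), we may pass to a subsequence and apply an orthogonal map so that the empirical measure of $(\phi_i,\hp_i)$ tends to $\pi_h$, and $\hp_1$ tends to some $z'$. Since $h$ is almost everywhere continuous, $z'$ minimizes
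\[
z''\mapsto\int\big(|z''-h(y)|-\Delta(x,y)-\lambda e(y)\big)^2P(dy),
\]
and \eqref{eq:stab} gives $\big||z'-h(y)|-d_h(x,y)\big|\le2C\lambda|b|$ for almost every $y$. Comparing $z'$ with $z$ and using \eqref{eq:tri},
\[
\Phi_h(x,z)-\Phi_h(x,z')\ge2\lambda\int e\,\big(|z-h|-|z'-h|\big)\,dP\ge2\lambda(c^2-2C\lambda)|b|^2 .
\]
Since $\Phi_h(x,z')\ge\Phi_h(x,h(x))$, a small fixed $\lambda$ gives (N2) for almost every $x$ and, by continuity, all $z$. Any $x\in\M$ is a limit of such points $x_k$, and we may assume that $h(x_k)\to z_*$. Then $\Phi_h(x,z)\ge\Phi_h(x,z_*)+\kappa|z-z_*|^2$ for all $z$. This forces $h(x)=z_*$, so (N2) holds at $x$.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem \ref{th:unif}]
Let $\cR=\{a+\Omega h\}$, and measure distances in $L^2(P)$. The symmetric operator $\cL$ is the identity on $\cR$. For $v\perp\cR$ we have $0\le\ip v{\cL v}_{L^2}\le\|v\|_2^2$, by \eqref{eq:hess} and $K\succeq0$. Hence $\dist(Z,\cR)\ge\dist(\Xi,\cR)$. By \eqref{eq:fix},
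\[
\int\zeta(x,y)P(dx)=-h(y),\qquad\int\ip{\zeta(x,y)}{\Omega h(x)}P(dx)=-\ip{h(y)}{\Omega h(y)}=0 .
\]
So the component of $\zeta(\cdot,y)$ orthogonal to $\cR$ is $\zeta(\cdot,y)+h(y)$. Almost everywhere, $|\zeta(x,y)+h(y)|=|\Delta(x,y)-d_h(x,y)|$. Therefore $\E\dist(\Xi,\cR)^2=\sigma^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:slab}]
Regard $U$ and $V$ as coordinate maps on $\M$, center $U$, and write $\varepsilon=\varepsilon_0\le 1$. Constants depend only on $d$ and $\Lambda$. We have $0\le\Delta-d_U\le2\varepsilon$. Since $U$ is bounded and has a bounded density, its covariance matrix is at least $cI$. With $u_0(x,y)=u(U(x)-U(y))$, it follows that
\begin{equation}\label{eq:spread}
\int\ip{u_0(x,y)}b^2P(dy)\ge c|b|^2\qquad(x\in\M,\ b\in\R^d).
\end{equation}

\emph{Step 1: minimizers are uniformly close to $U$.} Let $h\in\MDS(P)$. From $\sigma(h)\le\sigma(U)\le4\varepsilon^2$ we get $\|d_h-d_U\|_2\le4\varepsilon$. By \eqref{eq:proc} we may apply an orthogonal map to $h$ so that $\|h-U\|_2\le C\varepsilon$. Then, using \eqref{eq:tri},
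\begin{equation}\label{eq:far}
\Phi_h(x,z)^{1/2}\ge c|z-U(x)|-C\varepsilon,\qquad\Phi_h(x,h(x))^{1/2}\le\Phi_h(x,U(x))^{1/2}\le C\varepsilon .
\end{equation}
Hence $\|h-U\|_\infty\le C\varepsilon$. For small $\varepsilon$, the covariance matrix of $h$ is nonsingular.

\emph{Step 2: $h$ does not concentrate mass.} Let $x,x'\in\M$ have $V(x)=V(x')$, and put $b=U(x)-U(x')$. We claim that $d_h(x,x')\ge c|b|$. This is clear if $|b|>4\|h-U\|_\infty$, so assume that $|b|\le C\varepsilon$. Apply Lemma \ref{lem:one}(i) to $x'$ at the point $z=h(x)$, and use the fixed point equation for $h(x)$:
\[
d_h(x,x')\ge\Big|\int\big(\Delta(x,y)-\Delta(x',y)\big)\,u(h(x)-h(y))\,P(dy)\Big| .
\]
If $d_U(x,y)\ge\sqrt\varepsilon$, then
\[
\Delta(x,y)-\Delta(x',y)=\ip{u_0(x,y)}b+O(\sqrt\varepsilon\,|b|),\qquad u(h(x)-h(y))=u_0(x,y)+O(\sqrt\varepsilon).
\]
The remaining $y$ have mass at most $C\varepsilon^{d/2}$, and there the integrand has norm at most $|b|$. By \eqref{eq:spread}, the inner product of the integral with $b$ is at least $(c-C\sqrt\varepsilon)|b|^2$. This proves the claim.

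On each level set of $V$, the set $\{y:|h(y)-z|\le\rho\}$ therefore has diameter at most $C\rho$. Conditioning on $V$ shows that its mass is at most $C\rho^d$. Since $d\ge2$, we get $\omega(\rho)\le C\rho$ for $\rho\le1$. So Assumption \ref{as:2} holds.

\emph{Step 3: nondegeneracy.} We fix a small $\delta>0$ and then take $\varepsilon$ small compared with $\delta$. If $d_h(x,y)>\sqrt\delta$, then $\Delta/d_h=1+O(\sqrt\delta)$ and $u(h(x)-h(y))=u_0(x,y)+O(\sqrt\delta)$. Use the second inequality in \eqref{eq:B} for these pairs and the first for the others. For $|b|\le2\delta$ this gives
\begin{equation}\label{eq:key}
|b|^2-2\Delta(x,y)B(h(x)-h(y),b)\ge\ip{u_0(x,y)}b^2-e(x,y)|b|^2,
\end{equation}
where $e=C\sqrt\delta+(\Delta/d_h)1\{d_h\le\sqrt\delta\}$. The function $e$ is symmetric, and $\sup_x\int e(x,y)P(dy)\le C\sqrt\delta$.

Now \eqref{eq:one}, \eqref{eq:spread} and \eqref{eq:key} give (N2) for $|z-h(x)|\le2\delta$. For the other $z$ it follows from \eqref{eq:far}.

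Next let $v$ be centered, with $\|v\|_\infty\le\delta$ and $\cQ v=0$. The skew-symmetric part of $M=\int vU^TdP$ is $O(\varepsilon\|v\|_2)$, so $\operatorname{tr}(M^2)\ge-C\varepsilon^2\|v\|_2^2$. By \eqref{eq:exp}, \eqref{eq:key} and \eqref{eq:korn},
\begin{equation}\label{eq:qg}
\sigma(h+v)-\sigma(h)\ge(c-C\varepsilon^2-C\sqrt\delta)\|v\|_2^2\ge\tfrac c2\|v\|_2^2 .
\end{equation}
Together with \eqref{eq:hess}, this gives (N3).

Finally, let $h'\in\MDS(P)$, transformed by the orthogonal map that minimizes $\|h'-h\|_2$. Then $\cQ(h'-h)=0$. By Step 1, $\|h'-W'U\|_\infty\le C\varepsilon$ for some $W'\in\mathcal O(d)$, and $\|h'-h\|_2\le C\varepsilon$. Hence $\|(W'-I)U\|_2\le C\varepsilon$, so $|W'-I|\le C\varepsilon$ and $\|h'-h\|_\infty\le C\varepsilon\le\delta$. Now \eqref{eq:qg} gives $h'=h$ almost everywhere, which is (N1).
\end{proof}

\subsection{Growing set of models and growing set of queries}

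\begin{proof}[Proof of Corollary \ref{cor:source}]
Given the models and queries, $a_m^{-2}\|\bar X_i-\mu_i\|_F^2$ has mean $(ra_m^2)^{-1}\sum_j\gamma_{ij}$. By the conditional Markov inequality and the triangle inequality, $D_{12}-\Delta_{12}\to^P0$. By exchangeability, the average in Assumption \ref{as:1} has expectation at most $\E\min(1,|D_{12}-\Delta_{12}|)$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
Given the models, $D_{ik}^2$ is an average of $m$ i.i.d.\ variables in $[0,4]$ whose mean lies in $[\Delta_{ik}^2,\Delta_{ik}^2+2/r]$. Hence $D_{12}-\Delta_{12}\to^P0$ when $m,r\to\infty$, and Assumption \ref{as:1} holds by exchangeability. Since $D,\Delta\le2$, part (i) follows from Theorem \ref{th:cons}.

Before truncation at $0$, $\widetilde D_{ik}^2$ is likewise an average of i.i.d.\ variables in $[-4,4]$, with mean $\Delta_{ik}^2$. Let $D$ now denote either matrix. By Hoeffding's inequality and a union bound, $\max_{i,k}|D_{ik}^2-\Delta_{ik}^2|\le C\theta_n$ with probability tending to one. On this event
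\[
|D_{ik}-\Delta_{ik}|\le\min\big(\sqrt{C\theta_n},\,C\theta_n/\Delta_{ik}\big),
\]
so $\eta(D)=O_P(\sqrt{\theta_n})$.

In the setting of Theorem \ref{th:slab} we have $\Delta\ge d_U$. So for large $n$, on the same event,
\[
\eta(D)\le\sup_{z\in\R^d}P_n\min\big(1,C\theta_n/|z-U|\big).
\]
These functions belong to a Donsker class, as in (E2). Their first and second moments are at most $C\theta_n$, because $U$ has a bounded density and $d\ge2$. Asymptotic equicontinuity gives $\eta(D)=O_P(\theta_n)+o_P(n^{-1/2})$. In both cases, part (ii) follows from Theorem \ref{th:unif}(c).
\end{proof}

\end{document}
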